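# Solving sparse convex constrained problems at the cost of walking to the solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex problems in which each constraint, and each summand of the objective, involves only some of the blocks of variables. Subgradient methods with sparse updates move by steps of length $\varepsilon$, and a step in block $j$ forces a visit to the $d_j$ terms that contain it. Walking in this way to a *known* solution $x^*$ costs $R/\varepsilon$ visits, where $R=\sum_j d_j|x^*_j|$. We show that finding a solution costs no more, up to logarithms and the cost of reading the input. The method is deterministic, and a visit is one projection or proximal step for one term. The constraints may be arbitrary convex sets, and no Slater condition is needed. The method also recovers Lagrange multipliers, and their size does not enter the estimates. For every pattern of constraints of bounded arity, with blocks of large dimension, the estimate is optimal among deterministic methods up to a squared logarithm. As a consequence, nonsmooth convex programs of bounded sparsity with $m$ terms are solved from subgradients in time $\tilde O(m+\|x^*\|_1/\varepsilon)$.

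**Keywords:** constrained convex optimization, sparsity, huge-scale problems, splitting methods, primal-dual methods, lower bounds.

## 1. Introduction

Nonsmooth convex problems in a black box require on the order of $\varepsilon^{-2}$ subgradients [1]. Bayandina, Gasnikov, Gasnikova and Matsievsky [2] attain this rate under functional constraints by a switching mirror descent, whose estimates do not involve the size of the dual solution. As in [3], sparsity makes the iterations very cheap. In Example 2 of [2], an iteration shifts at most two coordinates by at most $\varepsilon$ (the accuracy divided by the Lipschitz constant) and recomputes only the constraints that contain them. Such a method needs about $\|x^*\|_1/\varepsilon$ steps just to walk to $x^*$, but its guarantee is $\|x^*\|_2^2/\varepsilon^2$ steps. Splitting methods [4, 5] have the rate $1/\varepsilon$, but they visit all the constraints at every iteration.

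This suggests a question: *can a solution be found for the price of the walk?* We show that it can, up to logarithms, for arbitrary convex constraints. The idea is to let every link between a constraint and a variable work at its own frequency. A simple local rule raises these frequencies, and an energy balance bounds their sum.

Section 2 describes the method and estimates its cost for systems of constraints. Section 3 adds the objective and proves that the method is primal-dual. Section 4 gives the lower bound. Section 5 compares the results with earlier work and derives running times.

## 2. A splitting method for sparse convex constraints

Let $x=(x_1,\dots,x_n)$ consist of blocks $x_j\in\mathbb R^{n_j}$. We write $|\cdot|$ for the Euclidean norm and put $\|x\|_1=\sum_j|x_j|$, $\|x\|_2=|x|$, $\|x\|_\infty=\max_j|x_j|$. Consider the problem

$$f(x)=\sum_{l\in I}f_l(x_{S_l})\to\min_{x\in Q},\qquad x_{S_l}\in C_l=\{g_l\le0\},\quad l\in J. \tag{1}$$

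Here $x_{S_l}$ is the group of blocks with indices in $S_l$, and there are $m=|I|+|J|$ *terms*. The set $Q=\prod_jQ_j$ is a product of simple closed convex sets and contains the starting point $0$. The functions $f_l$ and $g_l$ are convex, and Lipschitz in $\|\cdot\|_\infty$ with constants $M_l$ and $M_g$. Put $M_f=\sum_{l\in I}M_l$. Any nonempty closed convex set is allowed as $C_l$, since $g_l$ may be the distance to it.

Let $d_j\ge1$ be the number of terms that contain block $j$. We measure the size of a point by

$$D(x)=\sum_jd_j|x_j|.$$

A point $x\in Q$ is *$\varepsilon$-feasible* if

$$\min_{u\in C_l}\|x_{S_l}-u\|_\infty\le\varepsilon\quad\text{for all }l\in J. \tag{2}$$

In that case $g_l(x_{S_l})\le M_g\varepsilon$ for all $l\in J$.

Fix $\gamma>0$. A *call* to term $l$ at a point $a$ returns $u=P_l(a)$. For $l\in I$ this is the minimizer of $\gamma f_l(u)+\frac12|u-a|^2$. For $l\in J$ it is the projection of $a$ on $C_l$, and we denote the Lagrange multiplier of this projection by $\lambda_l\ge0$. The optimality conditions give, for all $z$,

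$$\langle a-u,u-z\rangle\ge\begin{cases}\gamma\,(f_l(u)-f_l(z)),&l\in I,\\-\lambda_l\,g_l(z),&l\in J.\end{cases} \tag{3}$$

The multiplier exists if $g_l$ is affine, or negative somewhere, or the Euclidean distance to $C_l$ (then $\lambda_l=|a-u|$). It is used only in Section 3.

Join term $l$ to block $j$ whenever $j\in S_l$. Terms and blocks are the *vertices* of the resulting graph. For a block define

$$P_j(a_1,\dots,a_{d_j})=(x_j,\dots,x_j),\qquad x_j=\operatorname{proj}_{Q_j}\frac{a_1+\dots+a_{d_j}}{d_j}.$$

This is the projection on the set $\{(z,\dots,z):z\in Q_j\}$.

The method runs in a simulated time $t\ge0$. Each edge carries two *channels*, one in each direction. The channel $c=vw$ takes an input $b_c(t)$ from $v$ and presents an output $a_c(t)$ to $w$. At every moment each vertex $v$ maintains

$$(u_{vw})_w=P_v\big((a_{wv})_w\big),\qquad b_{vw}=2u_{vw}-a_{wv},$$

where $w$ runs over the neighbours of $v$. We write $u_v=(u_{vw})_w$. For a block, $u_{jl}(t)=x_j(t)$ for all $l$.

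Each channel has a period $\tau_c$ and divides time into *windows*. Initially $a_c=0$ and $\tau_c=\infty$, and a window opens at time $0$. If the current window opened at time $\theta_c$, its *charge* is $p_c=\int_{\theta_c}^tb_c$. The window closes as soon as $|p_c|=1$ or $t-\theta_c=\tau_c$. The channel is then updated as follows, and a new window opens:

$$\boxed{\begin{aligned}&a_c:=p_c/\tau_c,&&\text{if }|p_c|<1\quad\text{(delivery)},\\&a_c:=0,\quad\tau_c:=(t-\theta_c)/2,&&\text{if }|p_c|=1\quad\text{(overflow)}.\end{aligned}} \tag{4}$$

Thus a channel normally repeats the average of its previous window. When it overflows, it discards its contents and speeds up.

We call the closing of a window an *event*. All signals are constant between events, so the method jumps from one event to the next. It makes $m$ calls at time $0$ and at most one call per event.

Let $K(t)$ be the largest number of overflows of a single channel during $[0,t]$, and put

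$$W(t)=\sum_c\frac1{\tau_c(t)},\qquad\bar x(t)=\frac1t\int_0^tx .$$

**Theorem 1.** *Let $I=\varnothing$, and let the constraints of (1) have a solution $x^*\in Q$ with $D(x^*)\le R$. Stop method (4) at the first time $T$ with $\varepsilon T=2K(T)+1$. Then $\bar x(T)$ is $\varepsilon$-feasible, and the number of calls is at most*

$$m+O\Big(\frac R\varepsilon\ln^2\Big(2+\frac R\varepsilon\Big)\Big). \tag{5}$$

*The constant is absolute, and the method does not need to know $R$.*

**Proof.** Steps 1 and 2 hold for any $I$, at any time $t$ reached after finitely many events.

*Step 1: one channel.* Suppose that channel $c$ has overflowed $k$ times. We claim that

$$\int_0^t\big(|b_c|^2-|a_c|^2\big)\ge\frac1{2\tau_c(t)},\qquad\Big|\int_0^t(b_c-a_c)\Big|\le2k+1. \tag{6}$$

The output vanishes in a window unless the preceding window ended in a delivery. If that preceding window had length $\tau$ and charge $p$, the output equals $p/\tau$ for a time at most $\tau$. It contributes at most $|p|^2/\tau$ to $\int|a_c|^2$. By the Cauchy–Schwarz inequality, this is at most the integral of $|b_c|^2$ over the preceding window.

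Windows that overflowed are not used in this comparison. If $k\ge1$, the last of them has length $2\tau_c(t)$ and a charge of norm $1$, so it contributes at least $1/(2\tau_c(t))$ to $\int|b_c|^2$. If $k=0$, then $1/\tau_c=0$. This proves the first inequality.

For the second, note that a charge is passed on in full when its own window and the next one both end in deliveries. The remaining windows are the $k$ that overflowed, the open one, and their predecessors. The very first window either overflowed or is still open, and it has no predecessor. So at most $2k+1$ windows remain, and each contributes a vector of norm at most $1$.

Next we count events. The first overflow gives $\tau_c\le t/2$, and each later one at least halves $\tau_c$. Hence $2k\le2^k\le t/\tau_c(t)$ if $k\ge1$. There are at most $t/\tau_c(t)$ deliveries, because periods never increase. Therefore

$$\#\{\text{events in }[0,t]\}\le\tfrac32\,tW(t),\qquad K(t)\le\log_2\max\{1,tW(t)\}. \tag{7}$$

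*Step 2: the whole graph.* Put $e_c=\int_0^t(b_c-a_c)$ and $y_{vw}=a_{wv}-u_{vw}$. Then

$$u_{vw}=\tfrac12(a_{wv}+b_{vw}),\qquad y_{vw}=\tfrac12(a_{wv}-b_{vw}).$$

For each edge this gives

$$\int_0^t(u_{lj}-x_j)=\frac{e_{lj}-e_{jl}}2,\qquad\int_0^t(y_{lj}+y_{jl})=-\frac{e_{lj}+e_{jl}}2 .$$

By (6),

$$\Big|\int_0^t(u_{lj}-x_j)\Big|\le2K+1,\qquad\Big|\int_0^t(y_{lj}+y_{jl})\Big|\le2K+1. \tag{8}$$

Every channel leaves one vertex and enters one vertex. So the first inequality in (6) yields

$$\int_0^t\sum_v\langle y_v,u_v\rangle=\frac14\sum_c\int_0^t\big(|a_c|^2-|b_c|^2\big)\le-\frac W8 .$$

Let $z\in Q$. Since $P_j$ is a projection, $\langle y_j,u_j-(z_j,\dots,z_j)\rangle\ge0$ for every block. Adding these nonnegative quantities gives

$$\sum_l\langle y_l,u_l-z_{S_l}\rangle\le\sum_v\langle y_v,u_v\rangle-\sum_l\sum_{j\in S_l}\langle y_{lj}+y_{jl},z_j\rangle .$$

Integrating and using (8), we obtain the main inequality:

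$$\int_0^t\sum_l\langle y_l,u_l-z_{S_l}\rangle\le(2K(t)+1)\,D(z)-\frac{W(t)}8 . \tag{9}$$

*Step 3: the count.* Take $z=x^*$. Each $u_l$ is a projection on a set that contains $x^*_{S_l}$, so the left side of (9) is nonnegative. Thus $W\le8(2K+1)R$.

The function $\varepsilon t-2K(t)-1$ starts at $-1$ and jumps only downwards. Hence $\varepsilon t\le2K+1$ up to the stopping time. With (7) this gives

$$tW\le\frac{8R}\varepsilon\big(1+2\log_2\max\{1,tW\}\big)^2 ,$$

so $tW=O\big((R/\varepsilon)\ln^2(2+R/\varepsilon)\big)$. By (7), the number of events, $K$, and therefore $t$ all stay bounded. So the method stops, and (5) holds.

By convexity, $\bar x(T)\in Q$ and $\bar u_l=\frac1T\int_0^Tu_l\in C_l$. By (8), $\|\bar u_l-\bar x_{S_l}\|_\infty\le(2K+1)/T=\varepsilon$. □

## 3. The method is primal-dual

Let $M_f>0$, and suppose that the multipliers in (3) are available. Suppose also that we know a number $R\ge\varepsilon$ such that $Q_R=\{x\in Q:D(x)\le R\}$ contains a solution $x^*$ of (1). The dual function

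$$\varphi(\lambda)=\min_{z\in Q_R}\Big\{f(z)+\sum_{l\in J}\lambda_lg_l(z_{S_l})\Big\},\qquad\lambda\ge0,$$

satisfies $\varphi(\lambda)\le f(x^*)$. The number $R$ is only prior information, and the output is not required to lie in $Q_R$.

The right value of $\gamma$ depends on the unknown multipliers. We avoid estimating them by combining two runs whose errors cancel.

Let $B$ be the least power of two with $B\ge48(2\log_2B+3)^2R/\varepsilon$, and put

$$L=2\log_2B+3,\qquad T=\frac{2L}\varepsilon,\qquad\gamma_i=\frac{R}{2^iM_f},\quad i=0,\dots,\log_2B .$$

Then $B=O\big((R/\varepsilon)\ln^2(2+R/\varepsilon)\big)$.

Run number $i$ is method (4) with $\gamma=\gamma_i$. It is *interrupted* at the first time $t\le T$ with $W(t)\ge24LR$. If there is no such time, it ends at $T$ and is *complete*. We prove below that the last run, $i=\log_2B$, is always complete.

If run $0$ is complete, select it alone. Otherwise find by bisection an $i$ such that run $i$ is interrupted and run $i+1$ is complete, and select both. The bisection keeps one endpoint of each kind, so it needs no monotonicity. Let $\bar x$, $\bar u_l$ and $\bar\lambda_l$ be the time averages of $x$, $u_l$ and $\lambda_l/\gamma$ over the selected runs placed end to end.

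**Theorem 2.** *The point $\bar x$ is $\varepsilon$-feasible, and*

$$f(\bar x)-\varphi(\bar\lambda)\le M_f\varepsilon,\qquad g_l(\bar x_{S_l})\le M_g\varepsilon\quad(l\in J).$$

*In particular, $f(\bar x)\le f(x^*)+M_f\varepsilon$. The number of calls is at most*

$$\big(m+\tfrac32B\big)\big(2+\lceil\log_2\log_2B\rceil\big).$$

**Proof.** Before the last instant of a run, $tW<24LRT\le B$. By (7), the run makes at most $m+\frac32B$ calls, since none are needed at the last instant. At that instant $K$ grows by at most one, so $2K+1\le L$ throughout.

Let $t$ be the duration of the run, and let $z\in Q_R$. Dividing (9) by $\gamma$ and using (3), we get

$$\int_0^t\Big[\sum_{l\in I}f_l(u_l)-f(z)-\sum_{l\in J}\frac{\lambda_l}\gamma g_l(z_{S_l})\Big]\le\begin{cases}LR/\gamma&\text{for a complete run},\\-2LR/\gamma&\text{for an interrupted run}.\end{cases} \tag{10}$$

We first check that the last run is complete. Always $|a_c|\le1/\tau_c$, and $0\in Q_j$. So $|x_j|\le W<24LR$ before an interruption, and (8) gives $|\int_0^tu_{lj}|\le B+L$. For an interrupted run, take $z=x^*$ in (10). Jensen's inequality and the Lipschitz property give

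$$\frac{2LR}\gamma\le t\sum_{l\in I}\Big[f_l(x^*_{S_l})-f_l\Big(\frac1t\int_0^tu_l\Big)\Big]\le M_f(TR+B+L)\le2M_fB .$$

Hence $\gamma>R/(BM_f)$, which excludes $i=\log_2B$. The bisection is therefore well defined, and the bound on the number of calls follows.

Now add (10) over the selected runs, divide by their total duration, apply Jensen's inequality, and maximize over $z\in Q_R$.

If run $0$ is selected alone, this and (8) give

$$\sum_{l\in I}f_l(\bar u_l)-\varphi(\bar\lambda)\le\frac{LR}{\gamma_0T}=\frac{M_f\varepsilon}2,\qquad\|\bar u_l-\bar x_{S_l}\|_\infty\le\frac LT=\frac\varepsilon2 .$$

If two runs are selected, the right sides of (10) cancel, because $\gamma_i=2\gamma_{i+1}$. The total duration is at least $T$, so

$$\sum_{l\in I}f_l(\bar u_l)-\varphi(\bar\lambda)\le0,\qquad\|\bar u_l-\bar x_{S_l}\|_\infty\le\frac{2L}T=\varepsilon .$$

In both cases $\bar x\in Q$ and $\bar u_l\in C_l$ for $l\in J$. Replacing $\bar u_l$ by $\bar x_{S_l}$ and using the Lipschitz constants completes the proof. □

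## 4. A lower bound

The cost of the walk cannot be avoided, whatever the pattern of the constraints and however the solution is distributed over the blocks. The proof adapts the deterministic construction of Woodworth and Srebro [6] from sums of functions to intersections of sets.

**Theorem 3.** *Fix sets $S_1,\dots,S_m$ with $|S_l|\le s$ and all $d_j\ge2$, and numbers $r_j\ge3\varepsilon$. Put $R=\sum_jd_jr_j$. Let $n_j\ge d_jr_j/(3\varepsilon)$, and let $Q$ be the whole space. Suppose that a deterministic method accesses the sets $C_l$ only through projections, and finds an $\varepsilon$-feasible point whenever there is a feasible $x^*$ with $|x^*_j|\le r_j$ for all $j$. Then on some such problem it makes at least $R/(24s\varepsilon)$ calls.*

**Proof.** We take $C_l=\prod_{j\in S_l}C_{lj}$. A call then amounts to at most $s$ *queries*, each a projection on one factor. The factors are constructed separately for each block while the method runs.

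Fix a block, drop the index $j$, and put $k=\lfloor r/(3\varepsilon)\rfloor\ge r/(6\varepsilon)$. For orthonormal vectors $v_1,\dots,v_k$, to be chosen later, let

$$\Delta_1(z)=\frac r{\sqrt k}-\langle v_1,z\rangle,\qquad\Delta_i(z)=\langle v_{i-1}-v_i,z\rangle\quad(2\le i\le k).$$

All the hyperplanes $H_i=\{\Delta_i=0\}$ contain the point $rk^{-1/2}\sum_iv_i$, which has norm $r$.

Divide the $d$ factors into an odd and an even group, each of size at least $\lfloor d/2\rfloor$. Each factor will be an intersection of some $H_i$ of its own parity. The normals of these hyperplanes are mutually orthogonal. So a hyperplane that contains the query point has no influence on the answer.

The construction proceeds in rounds $i=1,\dots,k$. At the start of round $i$, the vectors $v_1,\dots,v_{i-1}$ and the factors that use $H_1,\dots,H_{i-1}$ are fixed. The vectors $v_i,\dots,v_k$ will be orthogonal to all queries made up to the end of this round. These queries therefore lie in $H_{i+1},\dots,H_k$, and only $H_i$ needs a decision.

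Let $h$ be the size of the group with the parity of $i$. The first $\lfloor h/2\rfloor$ distinct members of this group queried during the round are declared not to use $H_i$. When a further member is queried, we assign $H_i$ to the other $\lceil h/2\rceil$ members, choose $v_i$, answer, and end the round. A finished round thus contains at least $\lfloor h/2\rfloor+1>d/4$ queries.

If the number of queries is about to reach $dk/4$, or if the method stops, we finish the construction at once. Each remaining $H_i$ goes to at least half of its group, in agreement with earlier declarations. If the method has stopped, we also make the remaining $v_i$ orthogonal to its output $z$. Each $v_i$ has to be orthogonal to fewer than $dk/4+k<dk$ vectors, so the dimension suffices.

Suppose that the method stops after fewer than $dk/4$ queries to this block. Then round $k$ is unfinished, so $\langle v_k,z\rangle=0$. Hence $\sum_i\Delta_i(z)=r/\sqrt k$ and $\sum_i\Delta_i(z)^2\ge r^2/k^2$. One parity carries at least half of the last sum. The squared distance from $z$ to a factor is at least half the sum of $\Delta_i(z)^2$ over its hyperplanes. Averaging over the group of that parity, we find a factor at squared distance at least $r^2/(8k^2)>\varepsilon^2$. This contradicts (2).

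So every block receives at least $d_jr_j/(24\varepsilon)$ queries. Summing over $j$ and dividing by $s$ proves the theorem. □

Here $m\le\sum_jd_j\le R/(3\varepsilon)$. Thus (5) is optimal up to a factor $O(s\ln^2(R/\varepsilon))$, even against methods that are told all the $r_j$.

## 5. Concluding remarks

Remarks 1–3 compare the results with earlier work. The symbol $\tilde O$ hides logarithms of $m$ and $R/\varepsilon$.

**Remark 1.** Let all $|S_l|$ and $d_j$ be bounded. For general convex constraints, the best previous estimates known to us are $\tilde O(m+\|x^*\|_2^2/\varepsilon^2)$ visits for sparse subgradient methods [2, 3] and $O(m\|x^*\|_2/\varepsilon)$ for splitting [5]. Ours is $\tilde O(m+\|x^*\|_1/\varepsilon)$. We have $n=O(m)$ and

$$\frac{\|x^*\|_1}\varepsilon\le\frac{\sqrt n\,\|x^*\|_2}\varepsilon\le n+\frac{\|x^*\|_2^2}{\varepsilon^2}.$$

So, up to logarithms, our estimate is never worse than the first, and it improves the accuracy-dependent term of the second by a factor of at least $\sqrt m$.

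For linear constraints there are special methods with leading terms $n\|x^*\|_\infty/\varepsilon$ [7] and $\sqrt n\|x^*\|_2/\varepsilon$ (randomized; see [8, 9]). Both terms are at least $\|x^*\|_1/\varepsilon$. For dense matrices these methods can be faster than (4).

**Remark 2.** For scalar variables, strong bounds on the number of oracle calls alone are known. On an $\ell_1$ ball of radius $R$, it suffices to make $\tilde O(R/\varepsilon)$ calls to the oracle of the whole problem, with linear programs solved between calls [10]. The cutting-plane method of [11] minimizes a sum of functions with a number of calls nearly linear in their total dimension, again with expensive intermediate work. Such results explain why Theorem 3 needs large blocks. A running time governed by the $\ell_1$ mass of the solution is familiar from the push method for PageRank [12], whose analysis relies on a sign structure that is absent here.

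**Remark 3.** The ingredients of (4) have earlier sources. The reflection $b=2u-a$ is that of Peaceman–Rachford splitting [4]. That delaying such signals creates no energy is the principle of the scattering transformation [13], applied to distributed optimization in [14, 15]. Updating when a threshold is crossed comes from event-triggered control [16]. Restarting one coordinate at a doubled scale resembles the reward-doubling scheme of online learning [17]. The new step is to make the discarded energy pay for the frequency of the channel. This produces the term $-W/8$ in (9), from which both upper bounds follow.

Remarks 4 and 5 concern implementation, in exact arithmetic with square roots.

**Remark 4.** Keep the closing times of the windows in a heap; each is found from a quadratic equation. Update charges and time averages only when their integrands change. An event then costs one evaluation of $P_v$ at the receiving vertex, and $O(\deg v)$ operations on blocks and on the heap. A constraint satisfied at $0$ sends nothing until an event reaches it. So if the constraints violated at $0$ are listed in advance, their number can replace $m$ in (5).

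**Remark 5.** The calls may be inexact. Suppose that $u\in C_l$ still holds for $l\in J$, but that (3) holds only for $|z|\le R$ and with an additive error $\delta\le\varepsilon R/(2m)$. Integration adds $m\delta t$ to the estimates. This is at most $(2K+1)R$ in Theorem 1 and at most $LR$ in Theorem 2. Both proofs therefore remain valid with $2R$ in place of $R$ in the parameters and bounds, and with the same set $Q_R$.

The two examples below turn the number of calls into running time.

**Example 1.** Let points $x_j\in\mathbb R^q$ be subject to $|x_i-x_j|\le\rho_{ij}$ along the edges of a graph of bounded degree, with the positions of some points prescribed. Such systems occur in Lipschitz extension and in sensor localization. A projection moves two points symmetrically towards each other and costs $O(q)$. Place the origin at an initial configuration $x^0$. By Theorem 1 and Remark 4, this configuration is repaired to accuracy $\varepsilon$ in

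$$\tilde O\Big(q\Big(m+\frac1\varepsilon\min_{x\text{ feasible}}\sum_j|x_j-x^0_j|\Big)\Big)$$

operations. ∎

**Example 2.** Let the variables be scalar, let all $|S_l|$ and $d_j$ be bounded, and let $R$ be as in Section 3. Suppose that $f_l$ and $g_l$ are available only through values and subgradients. This includes Example 1 of [2] with bounded row and column sparsity.

Replace $C_l$ by $C_l'=\{u:g_l(u)\le M_g\varepsilon,\ |u|\le2R\}$, and $g_l$ by the Euclidean distance to $C_l'$. The set $C_l'$ contains the ball of radius $\varepsilon$ around $x^*_{S_l}$. For $l\in I$, restrict the proximal problem to $|u|\le2R$.

The exact solution $u^\circ$ of such an auxiliary problem satisfies (3) for $|z|\le R$. For any other feasible point $u$,

$$\langle a-u,u-z\rangle-\langle a-u^\circ,u^\circ-z\rangle=\langle a+z-u-u^\circ,u-u^\circ\rangle .$$

So $u$ satisfies (3), with $\lambda_l=|a-u|$, up to an error $(|a|+5R+\gamma M_f)\,|u-u^\circ|$. In the runs of Section 3, $|a|\le W=O(LR)$ and $\gamma M_f=O(R)$. Thus Remark 5 applies once $|u-u^\circ|$ is below a small multiple of $\varepsilon/(mL)$.

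The auxiliary objective is 1-strongly convex, and its dimension is bounded. The ellipsoid method [1] therefore reaches this precision in $O(\ln(2mR/\varepsilon))$ steps. By Theorem 2, we obtain $\bar x\in Q$ with $f(\bar x)\le f(x^*)+M_f\varepsilon$ and with the original $g_l(\bar x_{S_l})\le2M_g\varepsilon$. For $R$ of the order of $D(x^*)$, the total number of subgradient evaluations and arithmetic operations is

$$\tilde O\Big(m+\frac{\|x^*\|_1}\varepsilon\Big).$$

For instance, let $m$ be of order $n$, let $|x^*_j|$ be of order $1/j$, and let $\varepsilon=1/n$. Both earlier general estimates in Remark 1 are then of order $n^2$, and the best of those for linear constraints is of order $n^{3/2}$. The present method takes time $\tilde O(n)$. ∎

We do not know whether the logarithms in (5) are necessary, or how far randomization can reduce the weights $d_j$.
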